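# The variances and loadings of nonlinear principal components do not determine a distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear principal component analysis of a real random variable is summarized by two infinite sequences: the variances of the components and the loadings of the variable on them. We prove that any finite number of densities with zero mean and unit variance can be modified, by arbitrarily little in total variation, so that both sequences become exactly the same for all of them. The modified densities are continuous and positive on bounded open intervals; no further regularity is claimed. We also find such families arbitrarily near any smooth positive density on a compact interval, leaving any fixed number of its variances unchanged. Consequently, among continuous potentials, the autocovariance of a Langevin diffusion does not determine the potential. The proof adapts Nash's convex integration to an inverse Sturm–Liouville problem.

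**Résumé.** Des densités centrées et réduites, en nombre fini, peuvent être approchées en variation totale par des densités continues et positives sur des intervalles ouverts bornés, dont les composantes principales non linéaires ont exactement les mêmes variances et les mêmes saturations. La preuve repose sur l'intégration convexe.

MSC: Primary 60E05; secondary 34A55; 60J60; 62H25

Keywords: Autocovariance; Convex integration; Inverse spectral problems; Nonlinear principal components; Sturm–Liouville problems

## 1. Introduction

A linear principal component analysis is reported through the variances of the components and their loadings. These recover the covariance matrix, and therefore the distribution of a centered Gaussian vector.

The nonlinear principal components (NLPCs) of Salinelli [18] maximize the variance of a transformation under a constraint on its gradient. Goia and Salinelli [11] studied them for a real random variable (r.v.) $X$. There are then infinitely many components $\varphi_j(X)$, with variances $\lambda_j$, and

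$$X=\sum_{j\ge1}a_j\varphi_j(X),\qquad a_j=\mathbb E[\varphi_j'(X)].\tag{1}$$

We call the $a_j$ the *loadings*. It is shown in [11] that, under a regularity assumption, $\lambda_1$ and the whole function $\varphi_1$ determine the density. The goodness-of-fit test proposed there uses only the number $\lambda_1$, which identifies the uniform law among symmetric unimodal laws on a given interval [17]. The normal law has a numerical characterization too [3,19]. This raises the question of whether the complete numerical output $(\lambda_j,a_j)_{j\ge1}$ determines a distribution.

One sequence is known not to suffice for a Sturm–Liouville problem, and isospectral families are well understood [12,15]. Two suitable sequences do suffice: two spectra [2], or the spectrum and the norming constants, even for strings with no regularity [9]. The loadings are the natural second sequence in statistics, but they are not covered by these theorems.

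The question can also be stated for processes, through the link between NLPCs and diffusions [6]. The pairs $(\lambda_j,a_j)$ encode the autocovariance of the Langevin diffusion with invariant law that of $X$. When the diffusion coefficient is free, a given autocovariance is compatible with many marginals [1]. Here it is constant and known, so the density is the only unknown.

We show that the answer is negative in a strong sense: arbitrary standardized densities have arbitrarily close neighbours with identical variances and loadings. We know of no earlier result of this kind. It is a failure of identification, and so is distinct from the estimation of eigenpairs, whose optimal rates for regular densities have recently been found [5,10].

The plan of the proof comes from Nash's $C^1$ embedding theorem [13]; see also [8]. We replace (1) by a finite expansion whose sum has derivative strictly between 0 and 1, and remove the defect by adding oscillations. Three other devices are borrowed:

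- defining a coefficient from a prescribed eigenfunction [4,14];
- restoring finitely many eigenvalues by Brouwer's theorem [7];
- creating a localized vibration by a concentrated mass [20].

Section 2 states the results. Section 3 gives examples and the completion theorem from which they follow. Section 4 contains two applications, and Section 5 the proofs.

## 2. Notation, definitions and main results

Let $X$ be a centered r.v. with finite variance, distribution function $F$, and a density $f$ which is continuous and positive on an open interval $D$ and zero elsewhere. Let $\dot W_X^{1,2}$ be the space of centered, square integrable transformations $u$ with finite norm $\mathbb E[u'(X)^2]^{1/2}$.

When this space embeds compactly in $L^2(f)$, the NLPC transformations $\varphi_j$ are its orthonormal basis which diagonalizes the variance, ordered by decreasing $\lambda_j=\mathbb E[\varphi_j(X)^2]$. They solve

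$$-(fu')'=\xi fu,\qquad \xi=1/\lambda_j,\tag{2}$$

with natural boundary conditions. Their signs are arbitrary, and we choose them so that $a_j\ge0$. From (1),

$$\sum_j a_j^2=1,\qquad \sum_j\lambda_ja_j^2=\operatorname{Var}X.\tag{3}$$

We denote by $\mathcal C$ the class of these r.v.s for which $D$ is bounded and $\int_DF(1-F)/f<\infty$. As recalled in Section 3, they admit NLPCs, and this integral equals $\sum_j\lambda_j$. We write $d_{TV}$ for half the $L^1$ distance between densities.

**Definition 2.1.** *Random variables are called twins if they have the same $\lambda_j$ and the same $a_j$ for every $j\ge1$.*

Clearly $X$ and $-X$ are twins. By (3), twins have the same variance. Our main result says that, up to an arbitrarily small error, this is the only obstruction.

**Theorem 2.1.** *Let $g_1,\dots,g_M$ be probability densities on $\mathbb R$ with zero mean and unit variance, and let $\varepsilon>0$. There exist twins $X_1,\dots,X_M\in\mathcal C$, with unit variance and no vanishing loading, such that*

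$$d_{TV}(X_\alpha,g_\alpha)\le\varepsilon,\qquad\alpha=1,\dots,M.$$

The twins constructed for Theorem 2.1 have a large Poincaré constant $\lambda_1$. The next result shows that non-uniqueness does not depend on this feature.

**Theorem 2.2.** *Let $X$ be centered, with a density which is $C^\infty$ and positive on a compact interval and zero elsewhere. Fix positive integers $M,N$ and $\varepsilon>0$. There exist twins $X_1,\dots,X_M\in\mathcal C$, no two of which have the same law up to sign, such that*

$$d_{TV}(X_\alpha,X)\le\varepsilon,\qquad \lambda_j(X_\alpha)=\lambda_j(X),\qquad |a_j(X_\alpha)-a_j(X)|\le\varepsilon\quad(j\le N).$$

**Remark 2.1.** The theorems concern laws near the given ones. A given law need not have a nontrivial twin, as Example 3.1 shows. We do not claim that our densities are differentiable, or bounded near the endpoints. We leave open whether uniqueness up to sign holds among smooth densities, or among log-concave ones.

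## 3. Some examples and a completion theorem

**Example 3.1.** For $X\sim\mathcal N(0,\sigma^2)$ one has $\varphi_1(x)=x$, so $\lambda_1=\sigma^2$ and $a_1=1$. Conversely, $a_1=1$ forces $\varphi_1(x)=x$ by (1) and (3), and then (2) gives the normal density.

A weaker form of non-uniqueness can be seen explicitly if jumps are allowed.

**Example 3.2.** Let $g$ be smooth and positive on $[0,1]$, and put $\check g(t)=g(1-t)$. Consider the two densities on $[-2,2]$ which are proportional, on the four successive unit intervals, to

$$(g,\,3\check g,\,3g,\,\check g)\qquad\text{and}\qquad(\check g,\,3g,\,3\check g,\,g).$$

They have the same pairs $(\lambda_j,a_j)$ with $a_j\neq0$.

To see this, take the edges of the cube $[-\frac12,\frac12]^4$ and colour its vertices alternately black and white. Weight each edge by $g$ of the distance to its black end, and let $P_t$ be the heat semigroup of this weighted metric graph. Changing the signs of two coordinates is a symmetry, so $\langle x_i,P_tx_k\rangle=0$ for $i\ne k$. Hence the two functions $\pm x_1+x_2+x_3+x_4$ have the same autocovariance.

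Up to a constant, these functions are the distances from a black vertex and from a white one. The stabilizer of a vertex acts transitively on the spheres around it. Therefore $P_t$ preserves functions of the distance, and acts on them as the semigroup of (2) for one of the two densities. The claim follows from formula (8) below.

For the general construction we use the quantile function $x(s)=F^{-1}(s)$, and put $\kappa=(x')^2$. If $u$ is centered and $e=u'\circ x$, then

$$u(x(t))=(B_\kappa e)(t):=\int_0^1\big(\mathbf 1_{\{s<t\}}-(1-s)\big)\sqrt{\kappa(s)}\,e(s)\,ds.$$

The Hilbert–Schmidt norms satisfy

$$\|B_\kappa\|_{HS}^2=\int_0^1s(1-s)\kappa,\qquad\|B_\kappa-B_{\tilde\kappa}\|_{HS}^2\le\int_0^1s(1-s)|\kappa-\tilde\kappa|.\tag{4}$$

The first integral equals $\int_DF(1-F)/f$. When it is finite, $u\mapsto e$ is an isometry of $\dot W_X^{1,2}$ onto $L^2(0,1)$ and the NLPCs exist. The $\lambda_j$ are then the eigenvalues of the injective trace class operator $T_\kappa=B_\kappa^*B_\kappa$. Its unit eigenfunctions $e_j$ give $a_j=|\int_0^1e_j|$.

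We call $\kappa$ *piecewise smooth* if $[0,1]$ is a finite union of closed intervals, on each of which $\kappa$ extends to a positive $C^\infty$ function. In this case the flux $Q=(fu')\circ x=e/\sqrt\kappa$ turns (2) into

$$-Q''=\xi\kappa Q,\qquad Q(0)=Q(1)=0,\tag{5}$$

and $u\circ x=-Q'/\xi$. The eigenvalues of (5) are simple.

**Definition 3.1.** *A frame consists of a piecewise smooth $\kappa$ and eigenfunctions $Q_1,\dots,Q_N$ of (5), with distinct eigenvalues $\xi_1,\dots,\xi_N$, such that $S=\sum_iQ_i$ and $\Gamma=\kappa S^2$ satisfy*

$$S>0\ \text{ on }(0,1),\qquad S'(0)>0>S'(1),\qquad\sup\Gamma<1.\tag{6}$$

*Its lines are the pairs $(\xi_i,w_i)$, where $w_i=\int_0^1\kappa Q_i^2$ is called the weight. The frame is smooth if $\kappa\in C^\infty[0,1]$.*

Thus a frame is a r.v. together with a finite combination of its NLPC transformations whose derivative $\sqrt\Gamma$ lies strictly between 0 and 1. We associate with it

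$$\begin{aligned}z&=-\sum_i\frac{Q_i'}{\xi_i},&\qquad K(t)&=\int_t^1s(1-s)\kappa(s)\,ds,\\ U&=1-\sum_iw_i=\int_0^1(1-\Gamma),& V&=K(0)-\sum_i\frac1{\xi_i}.\end{aligned}\tag{7}$$

Since $z'=\kappa S>0$ and $\int_0^1z=0$, the function $z$ is the quantile function of a centered r.v. $Z$, with variance $\sum_iw_i/\xi_i$. An eigenvalue of (5) other than the $\xi_i$ will be called *unused*. By (4), $V$ is the sum of the reciprocals of the unused eigenvalues, so $V\ge0$. We define $K$ in the same way for a r.v. in $\mathcal C$.

**Theorem 3.1.** *Consider $M$ frames with the same lines, and let $\varepsilon>0$. There exist twins $X_1,\dots,X_M\in\mathcal C$, with no vanishing loading and with quantile functions $x_\alpha$, such that:*

(a) *each given line is one of the pairs $(1/\lambda_j,a_j^2)$, and the remaining $\lambda_j$ have sum at most $\sum_\alpha V_\alpha+\varepsilon$;*

(b) *$|x_\alpha-z_\alpha|\le\varepsilon$ on $(0,1)$, and $|K_{X_\alpha}-K_\alpha|\le\varepsilon$ on $[\varepsilon,1]$;*

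(c) *$d_{TV}(X_\alpha,Z_\alpha)\le2\sqrt U$.*

The theorem reduces the infinitely many equalities defining twins to finitely many, together with the strict inequalities (6).

## 4. Some applications

### 4.1. Goodness-of-fit tests

Consider any parameter which is a function of the variances and loadings, such as the Poincaré constant used in [11]. By Theorem 2.1, it takes a common value on any two total variation neighbourhoods of standardized densities. No such parameter can therefore separate, say, the laws near the normal from those near the uniform. A test based on these parameters needs restrictions on the alternatives, such as the shape restriction in [11].

### 4.2. Langevin diffusions

Let $(X_t)$ be the stationary reversible diffusion with Dirichlet form $\mathbb E[u'(X)^2]$. For smooth $f$ it solves $dX_t=(\log f)'(X_t)\,dt+\sqrt2\,dW_t$ inside $D$. By (1),

$$\operatorname{Cov}(X_0,X_t)=\sum_j\lambda_ja_j^2e^{-t/\lambda_j},\qquad t\ge0.\tag{8}$$

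**Corollary 4.1.** *Arbitrarily near any finite family of standardized densities, in total variation, there are laws in $\mathcal C$ whose diffusions have generators with the same spectrum, and have the same autocovariance at every lag.*

This is immediate from Theorem 2.1. In particular, a continuous potential $-\log f$ cannot in general be recovered from the power spectrum of the process, even when the diffusion coefficient is known.

## 5. Technical results and proofs

Let $y(s,\xi;\kappa)$ solve $-y''=\xi\kappa y$ with $y(0)=0$ and $y'(0)=1$. We use two standard facts.

(P1) If $\kappa_n$ and $\kappa_n^*$ are uniformly bounded and $\sup_s|\int_0^s(\kappa_n-\kappa_n^*)|\to0$, then $y(\cdot,\xi;\kappa_n)-y(\cdot,\xi;\kappa_n^*)\to0$ in $C^1[0,1]$. This follows from an integration by parts and Gronwall's lemma.

(P2) Let $\Phi$ be a $C^1$ map near $0\in\mathbb R^k$, with $\Phi(0)=0$ and $D\Phi(0)$ invertible. Continuous maps converging uniformly to $\Phi$ near 0 eventually have zeros tending to 0. This follows from Brouwer's theorem.

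### 5.1. Restoring eigenvalues

**Lemma 5.1.** *Given a frame and a small $\delta>0$, there are $\psi_0,\dots,\psi_N\in C_c^\infty(1-\delta,1)$ such that, with $\kappa_p=\kappa+\sum_lp_l\psi_l$, the map*

$$\Phi(p)=\Big(y(1,\xi_1;\kappa_p),\dots,y(1,\xi_N;\kappa_p),\ \int_0^1(\sqrt{\kappa_p}-\sqrt\kappa)\Big)$$

*has an invertible differential at $p=0$.*

**Proof.** Write $y_i=y(\cdot,\xi_i;\kappa)$. Green's identity gives, at $p=0$,

$$\partial_{p_l}y(1,\xi_i;\kappa_p)=\frac{\xi_i}{y_i'(1)}\int_0^1\psi_ly_i^2 .$$

It therefore suffices to show that $y_1^2,\dots,y_N^2$ and $\kappa^{-1/2}$ are linearly independent on $(1-\delta,1)$. In a linear relation the coefficient of $\kappa^{-1/2}$ vanishes, as one sees at $s=1$.

Picard iteration from $s=1$ gives

$$\frac{y_i(1-t)^2}{y_i'(1)^2}=\sum_{k\ge0}\xi_i^kY_k(t),\qquad|Y_k(t)|\le C^kt^{2k+2},\qquad Y_k(t)\sim c_kt^{2k+2}\quad(t\to0),$$

where $Y_k$ does not depend on $i$. The $c_k$ are the corresponding coefficients for the constant function $\kappa(1)$. They come from the series of $\sin^2$, so none is zero. A relation with coefficients $\beta_i$ between the left-hand sides thus gives $\sum_i\beta_i\xi_i^k=0$ successively for all $k$. Hence every $\beta_i$ is zero. □

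**Remark 5.1.** Every frame can be replaced by a smooth frame with the same lines, changing $z$ and $K$ by arbitrarily little in the uniform norm. Near each jump, interpolate convexly between the two smooth branches of $\kappa$ on a shrinking interval. Restore the $\xi_i$ by Lemma 5.1, (P1) and (P2), and normalize the eigenfunctions to have weights $w_i$. They converge to the $Q_i$ in $C^1$, so (6) persists.

### 5.2. Adding a line of high frequency

We first describe the oscillation to be used. For $A>0$, let

$$\ddot r=-\frac r{(1+r)^2},\qquad r(0)=0,\quad\dot r(0)=A.\tag{9}$$

The energy $E=\frac12\dot r^2+\log(1+r)-r/(1+r)$ is conserved. It follows that $r>-1$ and that $r$ is periodic, with a period $P(A)$. Put $\varrho(\theta,A)=r(P(A)\theta)/A$.

The equation for $r/A$ is analytic in $A$ at 0, and the zeros of its solution are simple. Hence $P$ and $\varrho$ are analytic up to $A=0$, with $P(0)=2\pi$. The function $\varrho$ is 1-periodic in $\theta$, and

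$$\varrho(0,A)=0,\qquad\varrho_{\theta\theta}=-\frac{P^2\varrho}{(1+A\varrho)^2},\qquad\varrho^2+\varrho_\theta^2>0.\tag{10}$$

**Lemma 5.2.** *The function $\sigma(A)=\int_0^1(1+A\varrho)^{-2}d\theta$ is a decreasing homeomorphism of $[0,\infty)$ onto $(0,1]$, and*

$$\int_0^1\frac{(A\varrho)^2}{(1+A\varrho)^2}\,d\theta=1-\sigma(A).\tag{11}$$

**Proof.** By (9), $r/(1+r)^2$ has mean zero. So $(1+r)^{-1}$ also has mean $\sigma$, which gives (11).

Let $H(E)$ be the area enclosed by the orbit of energy $E=A^2/2$, so that $H'=P$. Multiplying (9) by $1+r$ and integrating gives $H=\int_0^P\dot r^2=P(1-\sigma)$. The substitution $1+r=e^{-y}$ gives

$$H(E)=\iint\mathbf 1_{\{v^2/2+e^y-y-1\le E\}}\,e^{-y}\,dy\,dv.$$

Marginals of log-concave functions are log-concave [16]. Thus $H'/H=1/(1-\sigma)$ is nonincreasing, and so is $\sigma$. Since $H(E)\le2\sqrt{2E}\,e^{E+1}$, the limit of $H'/H$ is at most 1, and $\sigma\to0$. Finally $\sigma(0)=1$, and analyticity makes the monotonicity strict. □

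For $t=\sigma(A)$, put

$$\Omega(t)=|\log t|+2\max_\theta|\log(1+A\varrho(\theta,A))|.$$

This function is continuous on $(0,1]$, and $\Omega(1)=0$.

**Lemma 5.3.** *Consider a smooth frame. Let $\Gamma^*$ be continuous on $[0,1]$ and equal to $\Gamma$ near the endpoints, with $\Gamma\le\Gamma^*<1$ and $w=\int_0^1(\Gamma^*-\Gamma)>0$. Let $\varepsilon>0$. For every sufficiently large $\omega$ there is a smooth frame, whose lines are the old ones and $(\omega^2,w)$, such that on $(0,1)$*

$$|\tilde\Gamma-\Gamma^*|+|\tilde z-z|+|\tilde K-K|\le\varepsilon,\qquad\Big|\log\frac{\tilde\kappa}\kappa\Big|\le\Omega\Big(\frac\Gamma{\Gamma^*}\Big)+\varepsilon.$$

**Proof.** The function $\sigma^{-1}(\Gamma/\Gamma^*)$ is continuous, with compact support in $(0,1)$. Approximate it uniformly by $A=\chi^8$, with $0\le\chi\in C_c^\infty(0,1)$. Multiplying $\chi$ by a constant close to 1, we can arrange that $\int(\Gamma/\sigma(A)-\Gamma)=w$. We may therefore assume that $\Gamma^*=\Gamma/\sigma(A)$.

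*Step 1: an approximate eigenfunction.* Take $\kappa_p$ from Lemma 5.1, with the $\psi_l$ supported outside the support of $A$. Define

$$\Theta_p(s)=\int_0^s\frac{\sqrt{\kappa_p/\sigma(A)}}{P(A)},\qquad B=SA+\omega^{-2},$$

$$R=B\,\varrho(\omega\Theta_p,A),\qquad\hat\kappa=\frac{\kappa_p}{\sigma(A)\,\big(1+A\varrho(\omega\Theta_p,A)\big)^2}.$$

The estimates below are uniform in $s$ and in small $p$.

On the support of $\chi$ we have $\chi^8\le CB$, and everywhere $B\ge\omega^{-2}$. Therefore, for $1\le k\le4$,

$$|B^{(k)}|\le C\chi^{8-k}\le CB^{1-k/8}\le C\omega^{k/4}B.$$

Put $\mathcal E=R''+\omega^2\hat\kappa R$. By (10), the terms of $\mathcal E$ carrying the factor $\omega^2$ cancel. It follows that

$$R^{(k)}=O(\omega^kB)\ \ (k\le4),\qquad\mathcal E^{(k)}=O(\omega^{k+5/4}B)\ \ (k\le2),\qquad R'^2+\omega^2R^2\ge c\,\omega^2B^2 .$$

*Step 2: an exact solution.* Set

$$\zeta=-\frac{\mathcal E}{2(R'^2+\omega^2R^2)},\qquad\tilde R=R+\zeta R^2 .$$

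Then $\zeta^{(k)}=O(\omega^{k-3/4}/B)$ for $k\le2$. Since $\mathcal E+2\zeta R'^2=-2\omega^2\zeta R^2$, we have

$$\tilde R''+\omega^2\hat\kappa\tilde R=RG,$$

where

$$G=2\zeta R''+4\zeta'R'+\zeta''R+\omega^2(\hat\kappa-2)\zeta R=O(\omega^{5/4}).$$

Consequently $-\tilde R''=\omega^2\tilde\kappa\tilde R$ holds exactly, with the smooth positive coefficient

$$\tilde\kappa=\hat\kappa-\frac G{\omega^2(1+\zeta R)}=\hat\kappa+O(\omega^{-3/4}).$$

We have $\tilde R(0)=0$, and $\tilde R(1)=0$ whenever $\omega\Theta_p(1)$ is an integer.

*Step 3: the eigenvalues.* The mean of $\hat\kappa$ over the fast variable is $\kappa_p$, and $\Theta_p'>0$. So $\int_0^s(\tilde\kappa-\kappa_p)\to0$ uniformly. By (P1), the continuous maps

$$p\mapsto\Big(y(1,\xi_1;\tilde\kappa),\dots,y(1,\xi_N;\tilde\kappa),\ 2\pi\Big[\Theta_p(1)-\frac{\lfloor\omega\Theta_0(1)\rfloor}\omega\Big]\Big)$$

converge uniformly to $\Phi$. By (P2) they have zeros $p=p(\omega)\to0$. For this choice, $\xi_1,\dots,\xi_N$ and $\omega^2$ are all eigenvalues for $\tilde\kappa$.

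*Step 4: the weights and inequalities.* Normalize the first $N$ eigenfunctions to have weights $w_i$, with signs such that $\tilde Q_i\to Q_i$ in $C^1$. By averaging and (11),

$$\int_0^1\tilde\kappa\tilde R^2\to\int_0^1\Gamma\,\frac{1-\sigma(A)}{\sigma(A)}=w.$$

Multiplying $\tilde R$ by a factor tending to 1 gives it weight exactly $w$. We then have, uniformly,

$$\tilde S=S\big(1+A\varrho(\omega\Theta_p,A)\big)+o(1),\qquad\tilde\Gamma=\frac{\Gamma}{\sigma(A)}+o(1).$$

Near the endpoints $B=\omega^{-2}$, so that $\tilde S\to S$ in $C^1$ there. These facts prove (6).

Finally, $\tilde z\to z$ because $\tilde R'/\omega^2\to0$, and $\tilde K\to K$ by averaging. The bound on $\log(\tilde\kappa/\kappa)$ follows from the definition of $\hat\kappa$. □

### 5.3. Adding a line of small weight

Lemma 5.3 gives no control of the unused eigenvalues. The next lemma allows us to match them.

**Lemma 5.4.** *Consider a smooth frame, a number $\mu>0$ different from every $\xi_i$, and $\varepsilon>0$. For every sufficiently small $w>0$ there is a smooth frame, whose lines are the old ones and $(\mu,w)$, such that*

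$$\sup|\tilde z-z|\le\varepsilon,\qquad\int_0^1s(1-s)|\tilde\kappa-\kappa|\le\frac1\mu+\varepsilon,$$

$$|\log(\tilde\kappa/\kappa)|+|\tilde\Gamma-\Gamma|+|\tilde K-K|\le\varepsilon\quad\text{on }[\varepsilon,1].$$

*If $\mu$ is an unused eigenvalue, one can take $\tilde\kappa=\kappa$.*

**Proof.** In the last case, add a small multiple of the corresponding eigenfunction. We now assume that $\mu$ is not an eigenvalue.

*Step 1: a problem on the half-line.* Let $b_0$ be a smooth probability density supported in $[0,1]$, and put $b(t)=\beta\delta^{-1}b_0((t-1)/\delta)$. Let $q(t,\xi)$ solve

$$-q''=\xi bq,\qquad q(0)=0,\quad q'(0)=1.$$

Then $q=t$ on $[0,1]$, and $q=1+O(\delta)$ on $[1,1+\delta]$. Beyond this interval $q$ is affine, with slope

$$\Delta(\xi)=1-\beta\xi+O(\delta).$$

The estimates are locally uniform in complex $\beta$ and $\xi$. We can thus choose $\beta=1/\mu+O(\delta)$ so that $\mu$ is a simple zero of $\Delta$. The numbers $\Delta(\xi_i)$ stay away from zero as $\delta\to0$. Define

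$$\Sigma(t)=\sum_i\frac{Q_i'(0)}{\Delta(\xi_i)}\,q(t,\xi_i)+c\,q(t,\mu),$$

where $c\ne0$ is chosen so that $\delta^{3/4}\le\Sigma(1)\le2\delta^{3/4}$. Note that $c=O(1)$.

The function $\Sigma$ is linear on $[0,1]$, varies by $O(\delta)$ on $[1,1+\delta]$, and afterwards has slope $S'(0)>0$. Hence, for small $\delta$,

$$\begin{gathered}\Sigma>0\ \text{ on }(0,\infty),\qquad\Sigma'(0)>0,\qquad\sup b\Sigma^2=O(\delta^{1/2}),\\ \int b\Sigma=O(\delta^{3/4}),\qquad\int tb(t)\,dt=\frac1\mu+O(\delta).\end{gathered}\tag{12}$$

Fix $\delta<1$ so that the three error terms are smaller than $\min(1,\varepsilon)/2$.

*Step 2: the eigenvalues.* For small $d>0$, put

$$\tilde\kappa(s)=\kappa_p(s)+(1+\tau)\,d^{-2}b(s/d),$$

with $\kappa_p$ from Lemma 5.1. Rescale the equation on $[0,2d]$, and continue the solution from $s=2d$. As $d\to0$, uniformly in small $p$ and $\tau$,

$$\begin{aligned}d^{-1}y(d\,\cdot,\xi;\tilde\kappa)&\to q(\cdot,(1+\tau)\xi)&&\text{in }C^1[0,2],\\ y(\cdot,\xi;\tilde\kappa)-\Delta((1+\tau)\xi)\,y(\cdot,\xi;\kappa_p)&\to0&&\text{in }C^1[2d,1].\end{aligned}\tag{13}$$

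We impose $y(1,\xi;\tilde\kappa)=0$ for $\xi=\xi_1,\dots,\xi_N,\mu$, together with $\int(\sqrt{\kappa_p}-\sqrt\kappa)=0$. The limiting system vanishes at $(p,\tau)=0$, and its differential there is block diagonal. It is invertible by Lemma 5.1, because $\Delta(\xi_i)\neq0$ and $\Delta'(\mu)\,y(1,\mu;\kappa)\ne0$. By (P2), the system has solutions $(p,\tau)\to0$.

*Step 3: the weights and inequalities.* The interval $[0,2d]$ contributes $O(d)$ to $\int\tilde\kappa y^2$. By (13), the eigenfunctions of weight $w_i$ can be taken as

$$\tilde Q_i=\Big(\frac{Q_i'(0)}{\Delta(\xi_i)}+o(1)\Big)\,y(\cdot,\xi_i;\tilde\kappa).$$

The function $R=y(\cdot,\mu;\tilde\kappa)$ satisfies $R(2d)=O(d)$ and $R(1)=0$. Since $\mu$ is not an eigenvalue for $\kappa$, it follows that $R=O(d)$ in $C^1[2d,1]$. Thus

$$\int_0^1\tilde\kappa R^2=d\,(I+o(1)),\qquad I=\int b\,q(\cdot,\mu)^2>0.$$

Given a small $w$, choose $d=w/(c^2I)$. Then a multiple $(c+o(1))R$ has weight exactly $w$.

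With these choices, $d^{-1}\tilde S(d\,\cdot)\to\Sigma$ in $C^1[0,2]$, and $\tilde S-S\to0$ in $C^1[2d,1]$. So $\tilde S$ is positive on $(0,2d]$. It is increasing from $2d$ up to a fixed small $s_0$, and is $C^1$-close to $S$ beyond $s_0$. Moreover $\tilde\Gamma(dt)=b(t)\Sigma(t)^2+o(1)$ for $t\le2$. In view of (12), this proves (6).

On $[2d,1]$ we have $\tilde z-z\to0$ uniformly. On $[0,2d]$ the function $\tilde z$ increases by $\int b\Sigma+o(1)$. The remaining estimates follow from (12) and the definition of $\tilde\kappa$. □

### 5.4. Proofs of the theorems

**Proof of Theorem 3.1.** By Remark 5.1, we first make the frames smooth. Choose compact intervals $J_n\uparrow(0,1)$, and numbers $\eta_n\downarrow0$ such that $\Omega\le2^{-n}$ on $[1-\eta_n,1]$. Stage $n$ consists of two operations on all $M$ frames.

*First operation.* Choose functions $\Gamma_\alpha^*$ admissible in Lemma 5.3, greater than $1-\eta_n$ on $J_n$, and having the same integral. This is possible because, for each $\alpha$, the available integrals form an interval with supremum 1. Since $\int\Gamma_\alpha$ does not depend on $\alpha$, neither does the new weight. Apply Lemma 5.3 with a common $\omega$.

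*Second operation.* Let $\mu_n$ be the smallest number which is an unused eigenvalue of one of the frames. Apply Lemma 5.4 with $\mu=\mu_n$ and a common small weight.

After each operation the frames again have the same lines. We take the accuracies $\varepsilon_n$ in both lemmas to have an arbitrarily small sum. We also take them so small that $J_n\subset[\varepsilon_n,1]$, and that

$$\Gamma_\alpha>1-\eta_n\quad\text{on }J_n\ \text{ after stage }n.\tag{14}$$

*The added lines.* An operation which adds the line $(\xi,w)$ decreases $\sum_\alpha V_\alpha$ by at least $1/\xi-M\varepsilon_n$. For the first operation, this is because $K(0)$ changes by at most $\varepsilon_n$. In the second, $V$ decreases by $1/\mu_n$ for at least one frame, and increases by at most $\varepsilon_n$ for the others. As $V\ge0$, we obtain

$$\sum_{\text{added lines}}\frac1\xi\le\sum_\alpha V_\alpha+\varepsilon,\tag{15}$$

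where the right-hand side refers to the initial frames.

Let $\mathcal L$ be the common set of all the lines, initial and added. By (15), only finitely many of them have $\xi$ below any given bound. In particular $\mu_n\to\infty$.

*Convergence.* Fix $\alpha$, and let the subscript $n$ refer to the end of stage $n$. By (14) and the two lemmas,

$$|\log(\kappa_{n+1}/\kappa_n)|\le2^{-n}+2\varepsilon_{n+1}\quad\text{on }J_n.$$

Thus $\kappa_n$ converges locally uniformly on $(0,1)$ to a continuous positive function $\kappa_\infty$.

The $z_n$ converge uniformly to a centered function $x$, and $z_n'=\sqrt{\kappa_n\Gamma_n}\to\sqrt{\kappa_\infty}$ locally uniformly. So $x$ is the quantile function of a bounded r.v. $X_\alpha$, with a continuous positive density and with $(x')^2=\kappa_\infty$.

By (15), the $K_n$ converge uniformly on $[0,1]$. The limit is continuous, vanishes at 1, and has derivative $-s(1-s)\kappa_\infty$ in $(0,1)$. Therefore

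$$\int_0^1s(1-s)\kappa_n\to\int_0^1s(1-s)\kappa_\infty<\infty,$$

and $X_\alpha\in\mathcal C$. Scheffé's lemma and (4) now give $T_{\kappa_n}\to T_{\kappa_\infty}$ in norm. The frames obtained between the two operations have the same limit, since $1/\mu_n\to0$.

*Variances and loadings.* For these intermediate frames, every eigenvalue of (5) below $\mu_n$ belongs to a line of $\mathcal L$. Conversely, each line of $\mathcal L$ gives a simple eigenvalue at all late stages. By norm convergence, the eigenvalues of $T_{\kappa_\infty}$ are exactly the numbers $1/\xi$ with $(\xi,w)\in\mathcal L$, and they are simple. The corresponding unit eigenfunctions $e_n$ converge, up to sign, to an eigenfunction $e$.

Since $\sqrt{\Gamma_n}=\sum_i\sqrt{\kappa_n}\,Q_{i,n}$ is an orthogonal sum, we have $|\langle\sqrt{\Gamma_n},e_n\rangle|=\sqrt w$. By (14), $\sqrt{\Gamma_n}\to1$ in $L^2$, so $|\int_0^1e|=\sqrt w$. Hence the $X_\alpha$ are twins with no vanishing loading. Statement (a) follows from (15), and (b) from the choice of the accuracies.

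*Total variation.* We show that (b) implies (c) when its tolerance is small enough. Let $\kappa,\Gamma,z$ refer to the initial frame, and let $g$ be the density of $Z$. Let $J$ be a finite union of compact intervals in $(0,1)$ avoiding the points where $\kappa$ is not smooth.

As the tolerance tends to zero, $g\circ x\to1/z'\ge\kappa^{-1/2}$ uniformly on $J$. Integration by parts in (b) gives

$$\int_J\frac{x'}{\sqrt\kappa}\to\int_J\sqrt\Gamma,\qquad\int_J\frac{(x')^2}\kappa\to|J|.$$

Consequently

$$\int_J\Big(1-\frac{x'}{\sqrt\kappa}\Big)^2\to2\int_J(1-\sqrt\Gamma)\le2U,$$

and

$$d_{TV}(X_\alpha,Z)=\int_0^1\big(1-(g\circ x)\,x'\big)_+\le1-|J|+\sqrt{2U}+o(1).$$

Since $U>0$ and $|J|$ can be arbitrarily close to 1, statement (c) follows. □

**Proof of Theorem 2.1.** Fix a small $\theta>0$. We construct frames with the same lines such that $U<\theta$, $d_{TV}(Z_\alpha,g_\alpha)\le3\theta$, and $1\le\operatorname{Var}Z_\alpha\le1+\theta$.

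We work in the original variable. There, a frame consists of a piecewise smooth positive density $f$ on a compact interval, and Neumann eigenfunctions $u_i$ of (2). The derivative of $\sum_iu_i$ must be positive in the interior, have simple zeros at the two ends, and have supremum less than 1. The weights are $\int fu_i'^2$, and $Z$ is the image of $f$ under $\sum_iu_i$. Our density will consist of almost uniform *cells*, joined by *necks* of very low density.

*Step 1: the cell.* Sine polynomials are dense, in the $C^1$ norm, among the $C^1$ functions vanishing at 0 and 1. We can therefore choose a finite sum

$$\gamma(t)=\sum_{j\in\mathcal J}\beta_j\sin(j\pi t),\qquad\beta_j\ne0,$$

with $0<\gamma<1$ on $(0,1)$, $\gamma'(0)>0>\gamma'(1)$, and $\int_0^1\gamma^2>1-\theta$. We take it symmetric about $1/2$.

On a cell $[0,L]$, put

$$\omega_j=\frac{j\pi}L,\qquad v_j(x)=-\frac{\beta_j}{\omega_j}\cos(\omega_jx),\qquad v=\sum_jv_j.$$

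Then $v'=\gamma(\cdot/L)$, and $v$ increases from $-h/2$ to $h/2$, where $h=L\int\gamma>(1-\theta)L$.

Necks have length $\ell=\tau L$. On a neck, continue each $v_j$ by the solution of $v_j''=-\omega_j^2v_j$ with boundary values $v_j(L)$ and $v_j(0)$. For small $\tau$ this is possible, and $v'=-h/\ell+O(\tau)$ there, uniformly in $L$. Put $\delta=h+\ell/2$, and fix $\tau$ so small that $\delta<L$ and

$$\frac14<\frac\delta\ell+v'<\frac34\quad\text{on a neck}.\tag{16}$$

*Step 2: discretization.* Approximate $g_\alpha$ in $L^1$ by a standardized density which is continuous and positive on a compact interval. Sample it at consecutive points $b_k\in\delta\mathbb Z$, and correct the moments of orders 0, 1 and 2 by a quadratic factor tending to 1. For small $\delta$, this gives masses $m_1,\dots,m_n>0$ with

$$\sum m_k=1,\qquad\sum m_kb_k=0,\qquad\sum m_kb_k^2=1.$$

Their histogram, on the intervals $b_k+[-\delta/2,\delta/2]$, is within $\theta$ of $g_\alpha$ in total variation. Fix $L<\sqrt\theta$, and hence $\delta$, small enough for all $\alpha$. Put

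$$c_k=-\frac\ell\delta\sum_{i\le k}m_ib_i>0,\qquad1\le k<n.$$

Arrange $n$ cells and $n-1$ necks alternately. For small $\eta>0$ and $t$ near 1, take $f$ proportional to $\eta c_k/t$ on neck $k$, and to

$$\frac{m_k}L\Big(1+\sum_{j\in\mathcal J}p_{kj}\cos(2\omega_jx)\Big)$$

on cell $k$, where $x\in[0,L]$ is the local coordinate. The normalizing constant tends to 1 with $\eta\to0$, and we ignore it when computing fluxes.

*Step 3: the eigenvalues $\omega_j^2$.* We look for eigenfunctions $u_j$ equal to $v_j(0)$ at the left end of every cell, and determine the parameters $p_{kj}$ one cell at a time.

The flux $fu_j'$ entering cell $k$ is already known and is $O(\eta)$; it is zero for $k=1$. Solve (2) across the cell. Let $\bar u_j$ be the solution on the next neck which joins the resulting value to $v_j(0)$. We require the outgoing flux to equal $\eta c_k/t$ times the initial slope of $\bar u_j$. For the last cell, we require it to vanish.

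These $|\mathcal J|$ equations are smooth in $(p_k,\eta,t)$, and they hold at $p_k=0$, $\eta=0$. By Green's identity, the derivative of equation $j$ with respect to $p_{kl}$ is, at that point, a nonzero multiple of

$$\int_0^L\cos(2\omega_lx)\,(v_j'^2-\omega_j^2v_j^2)\,dx=-\frac{\beta_j^2L}2\,\mathbf 1_{\{j=l\}}.$$

The implicit function theorem gives solutions $p_k=O(\eta)$, continuous in $t$. All the $\omega_j^2$ are then exact eigenvalues. As $\eta\to0$, $u_j\to v_j$ in $C^2$ on each cell and on each neck.

*Step 4: the eigenvalue $\eta$.* Let $u_0$ solve (2) with $\xi=\eta$, starting with value $b_1$ and zero flux. As $\eta\to0$, it converges in $C^2$ on each piece. The limit is a constant $b_k(t)$ on cell $k$ and is affine on the necks, where

$$b_1(t)=b_1,\qquad\frac{c_k}\ell\big(b_{k+1}(t)-b_k(t)\big)=-t\sum_{i\le k}m_ib_i(t).$$

The terminal flux, divided by $\eta$, converges uniformly in $t$ to $-\sum_im_ib_i(t)$.

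By the definition of $c_k$, we have $b_k(1)=b_k$, so this limit vanishes at $t=1$. The zero is simple, because $t\sum_im_ib_i(t)$ is proportional to the characteristic polynomial of a Jacobi matrix. Hence there is $t=t(\eta)\to1$ for which $\eta$ is an exact eigenvalue.

*Step 5: the frames.* As $\eta\to0$,

$$\int fu_j'^2\to\frac{\beta_j^2}2,\qquad\int fu_0'^2=\eta\int fu_0^2=\eta\,(1+o(1)).$$

Multiply the eigenfunctions by factors tending to 1, so that the lines are exactly

$$(\eta,\eta)\qquad\text{and}\qquad(\omega_j^2,\beta_j^2/2),\quad j\in\mathcal J.$$

They do not depend on $\alpha$.

Let $u=u_0+\sum_ju_j$. On the necks $u'\to\delta/\ell+v'$, which is controlled by (16). On the cells $u'\to\gamma(\cdot/L)$ in $C^1$. At an interior end of a cell, $u'>0$ by continuity of the flux. Since the zeros of $\gamma$ are simple, $u'$ is positive throughout the interior and has simple zeros at the two outer ends. So a common small $\eta$ gives $M$ frames.

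These frames have $U<\theta$, and

$$\operatorname{Var}Z_\alpha=1+\sum_j\frac{\beta_j^2}{2\omega_j^2}\in[1,1+\theta].$$

The image of cell $k$ under $u$ tends to $b_k+[-h/2,h/2]$. As $u'<1$, the density of $Z_\alpha$ on this image is at least $m_k/L-o(1)$. Since $\delta<L$, the law of $Z_\alpha$ and the histogram have common mass at least $h/L-o(1)$. Thus $d_{TV}(Z_\alpha,g_\alpha)\le3\theta$ for small $\eta$.

Theorem 3.1 now gives twins within $2\sqrt\theta+3\theta$ of the $g_\alpha$. By (b), their common variance is as close as we wish to $\operatorname{Var}Z_\alpha$. Dividing them by their standard deviation preserves the twin property. Since dilations act continuously on $L^1$, the theorem follows by taking $\theta$ small. □

**Proof of Theorem 2.2.** Let $x$ and $\kappa$ refer to $X$, and fix a small $\theta>0$. Choose a smooth function $S^*$, vanishing at 0 and 1, which satisfies the inequalities (6) and $\int\kappa(S^*)^2>1-\theta$.

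Expanding $-(S^*)''/\kappa$ in $L^2(\kappa\,ds)$ shows that the eigenfunction series of $S^*$ converges in $C^1$. Truncate this series, and perturb its coefficients so that none vanishes. We obtain a frame using the first $N'\ge N$ eigenvalues, with $U<\theta$ and $MV<\lambda_N(X)$.

Since $\|1-\sqrt\Gamma\|_2^2\le U$, we have $|\sqrt{w_j}-a_j(X)|\le\sqrt\theta$ for $j\le N'$. As $\theta\to0$, $z'=\sqrt\Gamma\,x'$ tends to $x'$ in $L^2$, and $z\to x$ uniformly. Therefore

$$d_{TV}(Z,X)=\int_0^1\big(1-(f\circ z)\,z'\big)_+\to0.$$

Now add to $\kappa$ distinct small multiples of a nonzero, nonnegative smooth function supported in $(1/4,3/4)$. Restore the lines by Lemma 5.1, with corrections supported in $(3/4,1)$. This gives $M$ frames with the same lines, arbitrarily close to the first one, and with distinct values of $K(1/4)-K(3/4)$.

Apply Theorem 3.1 with a sufficiently small tolerance. By (b), these values remain distinct for the twins. They are invariant under a change of sign of the r.v., so no two twins have the same law up to sign. By (a), all the added variances are smaller than $\lambda_N(X)$, so the first $N$ variances are those of $X$, with loadings $\sqrt{w_j}$. Statement (c) gives the bound in total variation once $\theta$ is small. □
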